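\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}

\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\W}{\mathcal{W}}

\title{Discrete total variation with independent cells:\\
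what the cyclic statistic determines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the law of the open-chain discrete total variation can be
recovered from the cyclic statistic, as its mean and variance can. The cells
are independent with a common law $\mu$, and the cyclic law is given for every
number of cells. For bounded $\mu$, the open chains of two and three cells
determine $\mu$ up to translation and reflection. The cyclic laws need not: they
are shared by two different shapes on $\{0,\dots,4\}$, by arbitrarily many
smooth densities, and by a continuum of singular laws. Our main result is
uniqueness in three large classes. Let $\mu$ have an everywhere finite moment
generating function. Suppose that it is symmetric, or is a count law with
infinite support, or has a bounded density that falls monotonically to zero near
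both ends of its support and is locally bounded away from zero between them. Then
the cyclic laws determine $\mu$, up to translation and reflection, among
\emph{all} probability laws. No smoothness or genericity is assumed. The cyclic
laws carry the same information as the bound states of a Schr\"odinger operator
at all couplings. We thus also obtain spectral uniqueness for the corresponding
rough wells, and non-isometric smooth compactly supported potentials with
exactly the same eigenvalues and resonances for every value of Planck's
constant.
\end{abstract}

\section{Introduction}

Bani\'c and Elezovi\'c introduced the discrete total variation as a histogram
statistic \cite{tvor} and based the comb test of uniformity on it \cite{comb}.
In \cite{p5} they compare its open-chain and cyclic forms,
\[
 d_n=\sum_{i=1}^{n-1}|X_{i+1}-X_i|,\qquad d_n^c=d_n+|X_1-X_n|.
\]
Their main tool is the transfer identity \cite[Lemma~3.6]{p2}
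\[
 \Var(d_n)=\Bigl(1-\frac2n\Bigr)\Var(d^c_n)+\Var|X_2-X_1|,
\]
which needs only rotation invariance. At the level of two moments, therefore,
nothing is lost by closing the chain. \emph{This paper asks whether anything is
lost at the level of laws.}

We take the cells to be independent with a common law $\mu$. Poisson cells give
the uniform histogram with a Poisson sample size, normal cells give the
large-sample limit of the multinomial statistic, and mixed Poisson cells give
histograms whose bins have independent random weights. Since
$|X_2-X_1|=d_2^c/2$, the laws of $d_2^c,d_3^c,\dots$ contain everything that
enters the transfer identity.

The two statistics turn out to behave differently. A bounded law is determined,
up to translation and reflection, by the laws of $d_2$ and $d_3$
(Theorem~\ref{thm:open}). But the two cell laws
\[
 \tfrac19(1,3,2,1,2)\qquad\text{and}\qquad\tfrac19(2,3,1,2,1)
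\]
on $\{0,\dots,4\}$ give the same law of $d_n^c$ for \emph{every} $n$
(Theorem~\ref{thm:block}). Every test based on the cyclic statistic has the same
power against both, and no general transfer principle for laws can exist.

The larger part of the paper shows that this loss is exceptional. Assume that
$\mu$ has all exponential moments. Then the ambiguity is at most a sequence of
signs (Theorem~\ref{thm:signs}), and it disappears if $\mu$ is symmetric
(Corollary~\ref{cor:signs}) or is a count law with infinite support
(Theorem~\ref{thm:count}). It also disappears if $\mu$ has a bounded density
which falls monotonically to zero near the two ends of its support and is locally
bounded away from zero between them (Theorem~\ref{thm:main}). Away from the ends
such a density need only be measurable. In each case the competing law is
arbitrary.

The proofs rest on the fact that the Laplace transform of $d_n^c$ is a trace.
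For a density $f$, the cyclic laws are equivalent to the negative eigenvalues
of $-h^2\partial_x^2-f$ for all $h>0$. Whether such data determine the potential
is the one-dimensional semiclassical inverse spectral problem. Colin de
Verdi\`ere \cite{cdv} and Guillemin and Wang \cite{gw} proved uniqueness for
smooth potentials under genericity conditions, and Datchev, Hezari and Ventura
\cite{dhv} treated smooth radial monotone ones. These results use only
asymptotic expansions of the spectrum. Such expansions cannot settle the general
case, since different spectra can agree to all orders in $h$ \cite{gh,west}.
Guillemin and Hezari \cite{gh}, writing about confining potentials, note that
they know of no counterexample to uniqueness from the exact spectrum. For
decaying potentials we obtain both a counterexample and a uniqueness theorem
for rough wells (Corollary~\ref{cor:schr}). We use the exact spectrum, so our
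theorem does not contain the earlier ones.

Several ingredients are classical. Transfer matrices with kernel $z^{|x-y|}$ are
used for the multinomial statistic in \cite{exact}. The identification of a
Fredholm determinant with a Jost function goes back to Jost and Pais \cite{jp},
and the decay estimates are of Agmon type \cite{agmon}. At one fixed coupling,
Zworski \cite{zworski} and Korotyaev \cite{korotyaev} describe potentials with
equal resonances by reflecting zeros of the reflection coefficient. Here the
coupling varies, so the zeros form analytic curves, and each curve must be
reflected as a whole.

\section{Preliminaries and spectral structure}

This section fixes the notation and translates the cyclic laws into spectral
data. The spectral facts are standard, and we include short derivations in the
form needed later.

\subsection{Independent cells: definitions and basic properties}

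Let $X,X_1,X_2,\dots$ be independent with law $\mu$, not a point mass. Write $F$
for the distribution function and $M(t)=\E e^{tX}$. Objects attached to a second
law $\tilde\mu$ carry a tilde.

\begin{definition}[Cyclic equivalence]
Two laws are \emph{congruent} if a map $x\mapsto c\pm x$ takes one to the other.
They are \emph{cyclically equivalent} if they give the same law of $d_n^c$ for
every $n\ge2$. A law is \emph{cyclically determined} if every probability law on
$\R$ cyclically equivalent to it is congruent to it. It is \emph{light-tailed} if
$M(t)<\infty$ for all real $t$.
\end{definition}

Equality of the laws of $|X_1-X_2|$ gives
\begin{equation}\label{eq:MM}
 M(t)M(-t)=\tilde M(t)\tilde M(-t).
\end{equation}
In particular, a law equivalent to a light-tailed one is light-tailed. For such
laws we measure the imbalance of the two tails by
\begin{equation}\label{eq:m}
 m(s)=\frac1{4s}\log\frac{M(2s)}{M(-2s)},\qquad s>0.
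\end{equation}
Translating $\mu$ by $c$ adds $c$ to $m$. We also need the following form of the
Ahlfors--Heins theorem \cite[Chapters~6 and~7]{boas}.

\begin{lemma}[Growth of a Laplace transform]\label{lem:AH}
Let $\sigma\ne0$ be a finite signed measure with compact support, and
$\hat\sigma(t)=\int e^{tx}\,d\sigma(x)$. Then
$t^{-1}\log|\hat\sigma(t)|\to\max\supp\sigma$ as $t\to\infty$ outside a set of
finite logarithmic length.
\end{lemma}

\subsection{The cyclic statistic as a trace}

For $s>0$ let $K_s$ be the integral operator on $L^2(\mu)$ with kernel
$e^{-s|x-y|}$. It is positive and injective, it has trace $1$, and
\begin{equation}\label{eq:trace}
 \E e^{-sd_n^c}=\tr K_s^n,\qquad n\ge2.
\end{equation}
Write its eigenvalues as $2s/u_j$, with $u_1\le u_2\le\cdots$. By
\eqref{eq:trace}, \emph{two laws are cyclically equivalent if and only if they
have the same functions $u_j(s)$.}

Let $\psi_j$ be real orthonormal eigenfunctions, extended to $\R$ by
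$\psi_j=(u_j/2s)K_s\psi_j$. Then
\begin{equation}\label{eq:psibound}
 1\le\sup|\psi_j|\le\frac{u_j}{2s},\qquad \sup|\psi_j'|\le\frac{u_j}2,
 \qquad u_j\ge2sj,
\end{equation}
the last because the trace is $1$. Since $e^{-s|x|}/2s$ is the Green function of
$s^2-\partial_x^2$, the $\psi_j$ are the decaying solutions of
\begin{equation}\label{eq:ode}
 -y''+s^2y=v\,y\,\mu,
\end{equation}
with $v=u_j$. The $u_j$ are the min--max values of
$\int(y'^2+s^2y^2)\,dx\big/\int y^2\,d\mu$ on $H^1(\R)$. Hence $u_j(s)$ is
continuous and nondecreasing, while the \emph{level}
\[
 \tau_j(s):=u_j(s)/s^2
\]
is nonincreasing. If $\mu$ has a bounded density $f$, then $\tau_j(s)$ runs from
$\infty$ to $1/\|f\|_\infty$ as $s$ runs from $0$ to $\infty$. For the second
limit, use $j$ test functions with disjoint supports, concentrated at Lebesgue
points where $f$ is close to $\|f\|_\infty$.

\begin{lemma}[Equimeasurability]\label{lem:equi}
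If $\mu$ has a bounded density $f$ and $\tilde\mu$ is cyclically equivalent to
it, then $\tilde\mu$ has a bounded density $\tilde f$, and the sets $\{f>t\}$
and $\{\tilde f>t\}$ have equal length for all $t>0$.
\end{lemma}

\begin{proof}
Since $u_1\ge s^2/\|f\|_\infty$, we have
$\int y^2d\tilde\mu\le\|f\|_\infty\int(y^2+s^{-2}y'^2)\,dx$. Letting
$s\to\infty$ gives the first claim. The substitution $x_i=x_1+z_i/s$ and
dominated convergence give $s^{n-1}\E e^{-sd_n^c}\to C_n\int f^n$, with $C_n>0$
depending only on $n$. So the bounded variables $f(X)$ and $\tilde f(\tilde X)$
have the same moments, and hence the same law.
\end{proof}

\subsection{Jost solutions and the exact identity}

Let $\mu$ be light-tailed. Define the solution $\phi_s(x)=\phi_s(x,v)$ of
\eqref{eq:ode} by
\begin{equation}\label{eq:volterra}
 \phi_s(x)=e^{sx}-v\int_{y<x}\frac{\sinh s(x-y)}s\,\phi_s(y)\,d\mu(y),
\end{equation}
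and let $\chi_s\sim e^{-sx}$ be the solution defined in the same way from
$+\infty$. The $k$th term in the iteration of \eqref{eq:volterra} is at most
$e^{(|s|+1)|x|}\bigl(|v|\E e^{2(|s|+1)|X|}\bigr)^k/k!$ in modulus, so these
solutions are entire in $(s,v)$. Put
\[
 a(s,v)=1-\frac v{2s}\int e^{-sy}\phi_s\,d\mu,\qquad
 b(s,v)=v\int e^{sy}\phi_s\,d\mu .
\]
Then $sa$ and $b$ are entire. If the support is bounded, then
$\phi_s=a\,e^{sx}+(b/2s)\,e^{-sx}$ to the right of it. With $[y,z]=yz'-y'z$
this gives
\begin{gather}
 [\phi_{-s},\phi_s]=2s,\qquad [\chi_s,\phi_s]=2s\,a(s,v),\qquad
 [\chi_{-s},\phi_s]=-b(s,v),\label{eq:wr}\\
 b(s,v)\,b(-s,v)=4s^2\bigl(1-a(s,v)\,a(-s,v)\bigr),\label{eq:unit}
\end{gather}
where \eqref{eq:unit} is the first Wronskian evaluated on the right. Truncation
extends these identities to all light-tailed laws. By \eqref{eq:wr}, reflecting
$\mu$ preserves $a$ and interchanges $b(s,v)$ and $b(-s,v)$. We write
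$\|y\|_x=(y(x)^2+y'(x-)^2/s^2)^{1/2}$.

\begin{lemma}[Spectral form of $a$ and $b$]\label{lem:ab}
Let $\mu$ be light-tailed, $s>0$, and
$\beta_j^\pm=(\int e^{\pm sx}\psi_j\,d\mu)^2$. The $u_j$ are simple,
$\beta_j^\pm>0$, $\sum_j\beta_j^\pm=M(\pm2s)$, and
\begin{gather}
 \psi_j=c_j^-\phi_s(\cdot,u_j)=c_j^+\chi_s(\cdot,u_j),\qquad
 (c_j^\pm)^2=(u_j/2s)^2\beta_j^\pm,\label{eq:c}\\
 a(s,v)=\prod_j\Bigl(1-\frac v{u_j}\Bigr),\qquad
 \frac{b(\pm s,v)}{v\,a(s,v)}=\rho^\pm(v):=\sum_j\frac{\beta_j^\pm}{1-v/u_j}.
 \label{eq:ab}
\end{gather}
\end{lemma}

\begin{proof}
Use $e^{-s|x-y|}=e^{s(x-y)}-2\sinh s(x-y)\,\mathbf 1[y<x]$. It turns the
eigenvalue equation into \eqref{eq:volterra}, with $e^{sx}$ multiplied by
$c_j^-=(u_j/2s)\int e^{-sy}\psi_j\,d\mu$. Together with the mirror statement,
this gives \eqref{eq:c}, simplicity and $\beta_j^\pm>0$. The sum of the
$\beta_j^\pm$ is Parseval's identity. The same splitting of the kernel gives
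\begin{equation}\label{eq:res}
 \bigl(I-\tfrac v{2s}K_s\bigr)\phi_s=a\,e^{sx},\qquad
 \bigl(I-\tfrac v{2s}K_s\bigr)\chi_s=a\,e^{-sx},
\end{equation}
and expansion in the $\psi_j$ yields the formula for $b$. Finally, iteration of
\eqref{eq:volterra} gives
\[
 a=\sum_{k\ge0}\Bigl(-\frac v{2s}\Bigr)^k\int_{x_1<\dots<x_k}
 \prod_{i<k}\bigl(1-e^{-2s(x_{i+1}-x_i)}\bigr)\,d\mu^{\otimes k}.
\]
The product is $\det(e^{-s|x_i-x_l|})_{i,l\le k}$, so this is the Fredholm
series of $\det(I-\frac v{2s}K_s)$.
\end{proof}

\section{The open chain and the failure of transfer}

\subsection{Three cells determine a bounded law}

The end cells of an open chain enter with weight $1$, and an interior extremum
enters with weight $2$. This difference is enough to identify the law.

\begin{theorem}[Uniqueness from the open chain]\label{thm:open}
Let $\mu$ have bounded support. If $\tilde\mu$ gives the same laws of $d_2$ and
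$d_3$, then $\tilde\mu$ is congruent to $\mu$.
\end{theorem}

\begin{proof}
The law of $d_2$ gives the diameter $L$ of the support, so we may assume that
both supports have convex hull $[0,L]$. Put $G(t)=\E e^{-tX}$,
$H(t)=\E e^{-t(L-X)}$, and
\[
 p(t)=G(t)^2H(2t),\qquad q(t)=H(t)^2G(2t).
\]
These functions and their counterparts for $\tilde\mu$ are $e^{-o(t)}$ as
$t\to\infty$. By \eqref{eq:MM}, $GH=\tilde G\tilde H$ and $pq=\tilde p\tilde q$.

We have $d_3=\max(|X_1-2X_2+X_3|,|X_1-X_3|)$, and the second entry is at most
$L$. Hence on $[0,L)$ the law of $2L-d_3$ agrees with the measure whose Laplace
transform is $p+q$. Therefore
\[
 (\tilde p-p)(\tilde p-q)=\tilde p\,(\tilde p+\tilde q-p-q)=O(e^{-Lt}).
\]
By Lemma~\ref{lem:AH}, one factor on the left is the transform of a measure
carried by $[L/2,\infty)$. Reflecting $\mu$ interchanges $p$ and $q$, so we may
assume $\tilde p-p=O(e^{-Lt/2})$.

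Let $g=\log(\tilde G/G)=\log(H/\tilde H)$ and $0<\lambda<L/2$. Then
$2g(t)-g(2t)=\log(\tilde p/p)=O(e^{-\lambda t})$. Since $g(t)=o(t)$,
\[
 g(t)=\sum_{k\ge0}2^{-k-1}\bigl(2g(2^kt)-g(2^{k+1}t)\bigr)=O(e^{-\lambda t}).
\]
Thus $\tilde G-G$ and $\tilde H-H$ are $O(e^{-\lambda t})$. By
Lemma~\ref{lem:AH} the two laws agree on $[0,L/2)$ and on $(L/2,L]$. Both have
mass one, so they are equal.
\end{proof}

For bounded cells, recovering the open-chain laws from the cyclic ones is
therefore the same problem as recovering $\mu$.

\subsection{Laws that no cycle can distinguish}

\begin{theorem}[Reflection of blocks]\label{thm:block}
Let $V$ take values in an interval of length $\ell$. Let $U$ be independent of
$V$ and uniform on a finite set whose points are at least $\ell$ apart. Then
the laws of $U+V$ and $U-V$ are cyclically equivalent. They are congruent only
if $U$ or $V$ is symmetric about some point.
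\end{theorem}

\begin{proof}
Assume $|V|\le\ell/2$, and let $U$ take the values $t_1<\dots<t_k$. Let $a_\pm$
and $b_\pm$ denote $a(\pm s,v/k)$ and $b(\pm s,v/k)$ for the law of $V$. When a
solution of \eqref{eq:ode} crosses the block centered at $t_i$, its coefficients
in the basis $e^{sx},e^{-sx}$ are multiplied by
\[
 T_i=\begin{pmatrix}a_+&-e^{-2st_i}\,b_-/2s\\ e^{2st_i}\,b_+/2s&a_-\end{pmatrix}.
\]
So the function $a$ of $U+V$ is the $(1,1)$ entry of $T_k\cdots T_1$. This
remains true when neighboring blocks share an atom, since jumps of $y'$ add.

Replacing $V$ by $-V$ interchanges $b_+$ and $b_-$. For small $v\ne0$ both are
nonzero, and the interchange conjugates every $T_i$ by the \emph{same} matrix
$\operatorname{diag}(b_+,b_-)$. The $(1,1)$ entry of the product does not
change, and by \eqref{eq:ab} neither do the $u_j$. The last assertion follows
by cancelling a factor in the moment generating functions.
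\end{proof}

\begin{corollary}[Large equivalence classes]\label{cor:many}
For every $k$ there are $2^k$ cyclically equivalent, pairwise non-congruent
densities in $C_c^\infty(\R)$. There is also a continuum of cyclically
equivalent, pairwise non-congruent laws on $[0,1]$.
\end{corollary}

\begin{proof}
Let $X=\sum_{i\le k}4^{-i}U_i+4^{-k}V$ with independent terms. Here $V$ has a
smooth asymmetric density with support $[0,1]$, and each digit $U_i$ is uniform
on $\{0,1,3\}$ or on its mirror image $\{0,2,3\}$. For $0\le i\le k$,
Theorem~\ref{thm:block} allows us to reflect everything after the $i$th digit.
Doing this for $i-1$ and then for $i$ reflects only the $i$th digit. Hence all
$2^k$ choices are equivalent. The laws are distinct, and no two are mirror
images because $V$ is asymmetric. Letting $k\to\infty$ gives equivalent
singular laws indexed by infinite sequences of choices, and at most two of them
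lie in any congruence class.
\end{proof}

\paragraph{A five-point example}
Let $U$ be uniform on $\{0,1,3\}$ and let $V$ be Bernoulli with mean $2/3$. The
table lists the masses of the cell law at $0,\dots,4$ and of $d_3^c$ at
$0,2,\dots,8$, and one mass of $d_3$.
\begin{center}\small
\begin{tabular}{l|c|c|c}
 & $9\mu$ & $729\Pr(d_3^c=\cdot\,)$ & $729\Pr(d_3=7)$\\\hline
 $U+V$ & $1,3,2,1,2$ & $45,162,198,234,90$ & $16$\\
 $U+1-V$ & $2,3,1,2,1$ & $45,162,198,234,90$ & $20$
\end{tabular}
\end{center}

\begin{remark}[Related coincidences]
For $n=2$ the pair $U\pm V$ is the classical source of homometric sets
\cite{rs}, and no condition on $U$ is needed. Reflection of repeated blocks also
produces equal ribbon Schur functions \cite{btw}, including those of the two
compositions in the table, and strings with equal substring compositions
\cite{admop}. The matrix argument is akin to the trace identities of Horowitz
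\cite{horowitz}.
\end{remark}

\section{Rigidity of the cyclic statistic}

Throughout this section $\mu$ is light-tailed. By \eqref{eq:unit} the cyclic
laws give the product $b(s,v)b(-s,v)$, and the problem is to separate its two
factors.

\subsection{One sign for each eigenvalue}

The function $\rho^\pm$ has no nonreal zeros, and it increases from $-\infty$ to
$\infty$ between consecutive poles. So its zeros are simple, there is one zero
$v_j^\pm(s)$ in each interval $(u_j,u_{j+1})$, and there are no others. The
entire function $a\rho^\pm$ is bounded by $M(\pm2s)\prod(1+|v|/u_j)$ and thus
has exponential type zero. Hadamard's theorem gives
\begin{equation}\label{eq:prod}
 \rho^\pm(v)=\frac{M(\pm2s)}{a(s,v)}\prod_j\Bigl(1-\frac v{v_j^\pm}\Bigr).
\end{equation}

\begin{theorem}[Sign rigidity]\label{thm:signs}
Let $\mu$ be light-tailed and $\tilde\mu$ cyclically equivalent to it. There are
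signs $\epsilon_j$, independent of $s$, such that
$\tilde v_j^\pm(s)=v_j^{\pm\epsilon_j}(s)$ for all $j$ and all $s>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:ab}, $a=\tilde a$ for $s>0$, and hence everywhere. By
\eqref{eq:unit} the two laws have the same product $b(s,v)b(-s,v)$. Its zeros in
$(u_j,u_{j+1})$ are $v_j^+$ and $v_j^-$, so
$\{\tilde v_j^+,\tilde v_j^-\}=\{v_j^+,v_j^-\}$ for each $s$. All four functions
are real-analytic on $(0,\infty)$ by the implicit function theorem. Hence one
factor of $(\tilde v_j^+-v_j^+)(\tilde v_j^+-v_j^-)=0$ vanishes identically.
\end{proof}

We write $J_\pm=\{j:\epsilon_j=\pm1\}$. Translating either law preserves the
signs, and reflecting one of them reverses all the signs.

\begin{corollary}[Symmetric and finitely supported laws]\label{cor:signs}
If all the signs are equal, then $\tilde\mu$ is congruent to $\mu$. Consequently
every symmetric light-tailed law is cyclically determined, and the equivalence
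class of a law supported on $k$ points contains at most $2^{k-2}$ congruence
classes.
\end{corollary}

\begin{proof}
After a reflection all the signs are $+1$. Take $s=1/2$ and translate
$\tilde\mu$ so that $\tilde M(-1)=M(-1)$. By \eqref{eq:prod},
$\tilde\rho^-=\rho^-$. The two laws then have the same eigenvalues $u_j(1/2)$
and the same norming constants
$\int\phi_{1/2}(x,u_j)^2d\mu=(c_j^-)^{-2}$. These data determine a finite
measure on $\R$, by the uniqueness theorem of Eckhardt and Teschl \cite{et}.

For a symmetric law $v_j^+=v_j^-$, so all the signs may be taken equal. If the
support has $k$ points there are $k-1$ signs, and by the first part equal or
opposite sign sequences give congruent laws.
\end{proof}

To find the signs in other cases we use the relative distances
$\gamma_j^\pm=1-u_j/v_j^\pm$. They satisfy
$\tilde\gamma_j^\pm=\gamma_j^{\pm\epsilon_j}$, and they control the size of the
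two tails of $\psi_j$.

\begin{lemma}[Zeros and norming constants]\label{lem:gap}
For every light-tailed law,
\[
 \frac12\Bigl(1-\frac{u_j}{u_{j+1}}\Bigr)\beta_j^\pm
 \le M(\pm2s)\,\gamma_j^\pm\le\sum_{k\le j}\beta_k^\pm .
\]
\end{lemma}

\begin{proof}
Omit the superscripts and write $M=\sum\beta_k$. The equation $\rho(v_j)=0$ is
equivalent to
\[
 \sum_{k\le j}\frac{\beta_k}{1-u_k/v_j}
 =\sum_{k\le j}\beta_k+\sum_{k>j}\frac{\beta_k}{1-v_j/u_k}.
\]
The left side lies between $\beta_j/\gamma_j$ and
$\sum_{k\le j}\beta_k/\gamma_j$. The right side lies between $M$ and
$M/(1-v_j/u_{j+1})$. This gives the upper bound, and also
$\beta_j(1-v_j/u_{j+1})\le M\gamma_j$. Add $\beta_j\gamma_j\le M\gamma_j$ and
use $1-u_j/u_{j+1}\le\gamma_j+(1-v_j/u_{j+1})$.
\end{proof}

\subsection{Count laws}

\begin{theorem}[Unbounded counts]\label{thm:count}
Every light-tailed law on $\{0,1,2,\dots\}$ with infinite support is cyclically
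determined.
\end{theorem}

\begin{proof}
An equivalent law has integer differences, so after a translation it is a
light-tailed law on $\Z$ with infinite support. We claim that for every such
law and fixed $j$, as $s\to\infty$,
\begin{equation}\label{eq:Os}
 \log\beta_j^\pm=O(s),\qquad \log(1-u_j/u_{j+1})=O(s).
\end{equation}

The operator $K_s$ converges in norm to multiplication by $\mu\{x\}$, which is
compact and has infinite rank. Hence $u_j=O(s)$, and the norm of $\psi_j$ is
asymptotically carried by a fixed finite set. So
$\max_{|x|<R}|\psi_j(x)|\ge1/2$ for some fixed $R$ and all large $s$, while
$\|\psi_j\|_x=O(1)$ by \eqref{eq:psibound}. Enlarge $R$ so that
$(u_j/2s)\Pr(|X|\ge R)\le1/2$. At $v=u_j$, \eqref{eq:volterra} then gives
$1/2\le e^{sR}\|\phi_s\|_{-R}\le2$. Inside $[-R,R]$ the norm of a solution
changes by a factor at most $e^s$ on each unit interval and by a bounded factor
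at each atom. Thus $\log|c_j^-|=O(s)$, and likewise for $c_j^+$. This is the
first part of \eqref{eq:Os}.

At $v=u_j$, formulas \eqref{eq:unit} and \eqref{eq:ab} give
\[
 u_j^2\,\beta_j^+\beta_j^-\prod_{k\ne j}(1-u_j/u_k)^2=4s^2.
\]
The factors with $k<j$ are bounded and those with $k>j$ are at most $1$. The
second part of \eqref{eq:Os} follows.

By \eqref{eq:Os} and Lemma~\ref{lem:gap},
$\log(\gamma_j^-/\gamma_j^+)=4s\,m(s)+O(s)$, and the same holds for $\tilde\mu$.
Hence $\tilde m(s)=\epsilon_jm(s)+O(1)$ for each $j$. The support of $\mu$ is
bounded below and unbounded above, so $m(s)\to\infty$. All the signs are
therefore equal, and Corollary~\ref{cor:signs} applies.
\end{proof}

\begin{remark}[Histograms with random bin weights]
The five-point example shows that infinite support is needed. The theorem
covers counts that are Poisson given independent, identically distributed,
bounded bin weights, not almost surely zero. A mixed Poisson law determines its
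mixing law, so in this model the cyclic laws identify the distribution of the
weights.
\end{remark}

\section{Densities without interior gaps}

\begin{definition}[Tame densities]
A density $f$ is \emph{tame} if it is bounded and light-tailed, and there is an
interval $(l,r)$, possibly unbounded, such that $f$ vanishes outside $(l,r)$, is
bounded away from zero on compact subintervals, and is monotone with limit $0$
near each end.
\end{definition}

Examples are finite normal mixtures, beta densities with both parameters above
$1$, and every continuous light-tailed density on $\R$ that has finitely many
intervals of monotonicity and whose positivity set is an interval.

\begin{theorem}[Uniqueness for tame densities]\label{thm:main}
Every law with a tame density is cyclically determined.
\end{theorem}

The lower bound in the interior cannot be omitted. If $V$ is unimodal, the smooth
densities of Corollary~\ref{cor:many} meet all the other conditions.

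The proof has two steps. We first locate the eigenfunctions of $\tilde\mu$ and
deduce that the two laws agree near their ends. An argument with entire
functions then carries the agreement across the interior. From now on $\mu$ has
a tame density $f$ and $\tilde\mu$ is cyclically equivalent to it. By
Lemma~\ref{lem:equi}, $\tilde\mu$ has a bounded density $\tilde f$.

\subsection{The position of a well}

With $v=\tau s^2$, equation \eqref{eq:ode} reads $y''=s^2(1-\tau f)y$. Put
$\omega_\tau=1-\sqrt{(1-\tau f)_+}$, so that $0\le\omega_\tau\le\tau f$, and
define
\begin{equation}\label{eq:A}
 D(\tau)=\frac12\int_\R\omega_\tau,\qquad
 A_\tau(x)=x+D(\tau)-\int_{-\infty}^x\omega_\tau .
\end{equation}
These definitions make sense for any bounded density. The \emph{Agmon
coordinate} $A_\tau(x)$ is jointly continuous and is a primitive of
$\sqrt{(1-\tau f)_+}$. It is translated and reflected along with the density. By
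Lemma~\ref{lem:equi}, $\tilde D=D$.

Fix $0<\delta<\|f\|_\infty$ so small that $\min(f,\delta)$ is unimodal, and let
$I=(1/\delta,\infty)$. For $\tau\in I$ the \emph{well} $\{\tau f>1\}$ is an
interval, with endpoints $x_-(\tau)<x_+(\tau)$ in $(l,r)$. On it $A_\tau$ has a
constant value $P(\tau)$, the \emph{position} of the well. Fix $x^*$ with
$f(x^*)\ge\delta$. Then $P(\tau)=A_\tau(x^*)$, so $P$ is continuous.

\begin{lemma}[Abel inversion]\label{lem:abel}
\textup{(a)} Among bounded densities with $\|f\|_\infty>\delta$ and
$\min(f,\delta)$ unimodal, the functions $P$ and $D$ on $I$ determine
$\min(f,\delta)$ almost everywhere. In particular, if $P$ is constant, then
$\min(f,\delta)$ is symmetric about that constant.

\textup{(b)} If $\tau_0\in I$ and $\tilde A_\tau(x_0)\le P(\tau)$ for all
$\tau\ge\tau_0$, then $\tilde F(x)\ge F(x)$ for $x<\min(x_0,x_-(\tau_0))$.
\end{lemma}

\begin{proof}
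Let $\theta$ have density $\frac2\pi\sqrt{\theta/(1-\theta)}$ on $(0,1)$. Then
$\E\sqrt{(1-t/\theta)_+}=(1-t)_+$ for $t\ge0$. For $\tau\in I$ it follows that
\begin{align*}
 \Lambda(\tau):=\E\,(P-D)(\tau/\theta)
 &=x^*-\int_{-\infty}^{x^*}\min(1,\tau f)\\
 &=x_-(\tau)-\tau F(x_-(\tau)).
\end{align*}
For almost every $\tau$ we have $\Lambda'(\tau)=-F(x_-(\tau))$, and so
$x_-=\Lambda-\tau\Lambda'$. In the same way $P+D$ determines $x_+$. This gives
the first claim of (a), and the second follows by comparing $f$ with its
reflection.

For (b), let $x\le x_0$ and average the inequality $\tilde A_\tau(x)-D\le P-D$
in the same way. This gives $x-\tau\tilde F(x)\le\Lambda(\tau)$ for
$\tau\ge\tau_0$. If $x<x_-(\tau_0)$ and $F(x)>0$, choose $\tau=1/f(x)\ge\tau_0$.
Then $\tau f=1$ on $[x,x_-(\tau))$, so $\Lambda(\tau)=x-\tau F(x)$.
\end{proof}

Nothing is yet known about the shape of $\tilde f$. Call $x$ a \emph{well point
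at level} $\tau$ if it is a Lebesgue point of $\tilde f$ and
$\tau\tilde f(x)>1$. Let $\W(\tau)$ be the set of values of $\tilde A_\tau$ at
these points. It is nonempty for $\tau\in I$, by Lemma~\ref{lem:equi}. The next
lemma allows it only two positions,
\[
 Z^\pm(\tau,s)=\tilde m(s)\pm\bigl(P(\tau)-m(s)\bigr).
\]

\begin{lemma}[Wells of an equivalent law]\label{lem:loc}
As $s\to\infty$, the following hold.

\textup{(a)} For each $\tau\in I$ and $w\in\W(\tau)$, we have
$\min_\epsilon|w-Z^\epsilon(\tau,s)|\to0$, the minimum being over the signs for
which $J_\epsilon$ is infinite.

\textup{(b)} The distance from $Z^{\epsilon_j}(\tau_j,s)$ to the convex hull of
$\W(\tau_j)$ tends to $0$, uniformly over those $j$ for which $\tau_j=\tau_j(s)$
lies in a fixed compact subset of $I$.
\end{lemma}

\begin{proof}
Let $\tau_j$ lie in a compact subset of $I$, and write
$Z_j=Z^{\epsilon_j}(\tau_j,s)$. Apply the lower bound of Lemma~\ref{lem:gap} to
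$\tilde\mu$, and then the two estimates of Lemma~\ref{lem:tame} to $\mu$. With
\eqref{eq:MM} and \eqref{eq:m} we get
\[
 \tilde\beta_j^\pm\le e^{o(s)}\,\tilde M(\pm2s)\,\gamma_j^{\pm\epsilon_j}
 \le e^{2s(D(\tau_j)\pm Z_j)+o(s)}.
\]
Insert this in the two representations \eqref{eq:c} of $\tilde\psi_j$, and use
the bounds \eqref{eq:jostbound}, which hold for every bounded density. Uniformly
in $x$,
\begin{equation}\label{eq:loc}
 |\tilde\psi_j(x)|\le\exp\bigl(-s\,|\tilde A_{\tau_j}(x)-Z_j|+o(s)\bigr).
\end{equation}

Let $w=\tilde A_\tau(x)$ for a well point $x$, and let $\eta>0$ be small. By
Lemma~\ref{lem:quasi}, for all large $s$ there are $j$ and $x'$ with
$|\tau_j-\tau|\le\eta$, $|x'-x|\le\eta$ and $|\tilde\psi_j(x')|\ge cs^{-1/2}$.
Then \eqref{eq:loc} forces $\tilde A_{\tau_j}(x')-Z_j\to0$. Moreover
$j\to\infty$, since for fixed $j$ the level tends to $1/\|f\|_\infty<1/\delta$.
Letting $\eta\to0$ proves (a).

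On a half-line free of well points at level $\tau_j$, the function
$|\tilde\psi_j|$ is convex and decreases toward the infinite end. Its maximum,
which is at least $1$, is therefore attained in the closed convex hull of the
well points. Now \eqref{eq:loc} gives (b).
\end{proof}

For any $\tau\in I$ and any $j$ there is an $s\ge2j/\tau$ with $\tau_j(s)=\tau$.
Because the signs do not depend on $s$, \emph{a sign that occurs infinitely
often occurs at every level}, and with arbitrarily large $s$.

\subsection{From the ends to the interior}

\begin{lemma}[Finitely many reversed signs]\label{lem:finite}
Suppose that $J_-$ is finite and that $\mu=\tilde\mu$ on $(-\infty,x_0)$ for some
$x_0>l$. Then $\mu=\tilde\mu$.
\end{lemma}

\begin{proof}
Fix $s>0$. By \eqref{eq:prod}, $\tilde\rho^-/\rho^-$ is a rational function of
$v$. For $v<0$ put $y=\chi_s/a$ and $\tilde y=\tilde\chi_s/a$. By \eqref{eq:res}
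and the symmetry of the kernel,
\[
 \rho^-(v)-\tilde\rho^-(v)=\int y\tilde y\,d(\mu-\tilde\mu).
\]
For $v<0$ we have $\phi_s'\ge s\phi_s>0$ and $-\chi_s'\ge s\chi_s>0$, so
\eqref{eq:wr} gives $a\ge\phi_s\chi_s$. Hence $y$ and $\tilde y$ are at most
$1/\phi_s(x_0)$ on $[x_0,\infty)$. By \eqref{eq:volterra}, $\phi_s(x_0)$ is a
power series in $-v$ whose coefficients are all positive. On the other hand
$\rho^-(v)\ge\beta_1^-/(1+|v|/u_1)$. So $\tilde\rho^-/\rho^--1$ decays faster
than every power as $v\to-\infty$, and being rational it vanishes. At $v=0$ this
says $\tilde M(-2s)=M(-2s)$, and $s>0$ was arbitrary.
\end{proof}

\begin{lemma}[Common symmetric ends]\label{lem:sym}
Suppose that $l=-r$ and that $f(x)=f(-x)=\tilde f(x)$ for almost all
$|x|>\xi_0$, where $0<\xi_0<r$. Then $\tilde\mu$ is $\mu$ or its reflection.
\end{lemma}

\begin{proof}
We show that the entire function
\[
 H(s,v)=b(s,v)+b(-s,v)-\tilde b(s,v)-\tilde b(-s,v)
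\]
vanishes. This suffices. Indeed, $b$ and $\tilde b$ then have the same sum and
the same product at $\pm s$, so $\tilde b(s,v)$ is identically $b(s,v)$ or
identically $b(-s,v)$. The coefficient of $v$ gives $\tilde M(2s)=M(\pm2s)$.

Fix $\tau$ so large that $\xi:=x_+(\tau)=-x_-(\tau)>\xi_0$, and set
$v=\tau s^2$. By Lemma~\ref{lem:equi}, $\tau\tilde f>1$ almost everywhere on
$(-\xi,\xi)$. Let $T$ and $\tilde T$ be the matrices that carry $(y,y')$ from
$-\xi$ to $\xi$ for the two laws. They are entire of exponential type in $s$, by
Gronwall's inequality. By Lemma~\ref{lem:growth}, their entries are at most
$e^{o(s)}$ in modulus as $s\to+\infty$.

Put
\[
 S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
 \Phi=\begin{pmatrix}\phi_s&\phi_{-s}\\ \phi_s'&\phi_{-s}'\end{pmatrix}(-\xi),
\]
and let $\Delta$ be the symmetric part of $S(T-\tilde T)$. The matrix $\Phi$ is
common to the two laws and has determinant $-2s$. Also
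$\chi_{\pm s}(x)=\phi_{\pm s}(-x)$ for $x\ge\xi$. So the entries of
$\Phi^{\mathsf T}ST\Phi$ are the four Wronskians $[\chi_{\pm s},\phi_{\pm s}]$.
Since $a=\tilde a$, \eqref{eq:wr} gives
$\Phi^{\mathsf T}\Delta\Phi=-\frac12HS$. Taking determinants, and solving for
the off-diagonal entry of $\Delta$, we find
\begin{equation}\label{eq:H}
 H^2=-16s^2\det\Delta,\qquad
 4s^2\tr(T-\tilde T)=-H\cdot(\phi_s\phi_{-s})'(-\xi).
\end{equation}
The first identity shows that $H(s,\tau s^2)$ has exponential type.

It remains to bound the last factor in \eqref{eq:H} from below. Choose
$l<z_1<z_2<z_3<-\xi$ with $\tau f(z_3)\le3/4$. By \eqref{eq:volterra}, the
function $g=e^{sx}\phi_{-s}$ satisfies
\[
 g(-\infty)=1,\qquad g'(x)=-v\int_{y<x}e^{2s(x-y)}g(y)\,d\mu(y).
\]
If $g$ were positive on $(-\infty,z_2]$, it would decrease there, and we would
have $g'\le-vF(z_1)g(z_1)$ on $[z_1,z_2]$. This is impossible for large $s$. So
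$\phi_{-s}$ has a zero $z\le z_2$, at which $\phi_s\phi_{-s}'=-2s$ by
\eqref{eq:wr}. On $[z,-\xi]$ we have $\tau f\le1$, so $\phi_s$ and $-\phi_{-s}$
are nonnegative, increasing and convex there. Moreover $\phi_s''\ge s^2\phi_s/4$
on $[z_2,z_3]$. Therefore
\[
 |(\phi_s\phi_{-s})'(-\xi)|\ge\phi_s(z_3)\,|\phi_{-s}'(z)|
 \ge2s\cosh\frac{s(z_3-z_2)}2 .
\]
By \eqref{eq:H}, the even function $H(s,\tau s^2)$ decays exponentially on the
real axis. Its Fourier transform is thus analytic and, by the Paley--Wiener
theorem, compactly supported. So $H(s,\tau s^2)=0$. This holds for all large
$\tau$, whence $H\equiv0$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are two cases, according to the number of wells of $\tilde\mu$.

\medskip
\emph{Case 1: $\W(\tau_0)$ has at least two points for some $\tau_0\in I$.}
By Lemma~\ref{lem:loc}(a), both $J_+$ and $J_-$ are infinite, and the unordered
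pair $Z^\pm(\tau_0,s)$ approaches these two points. By continuity in $s$ each
member converges, so $m(s)$ and $\tilde m(s)$ converge. Translate the two laws
so that both limits are $0$. By \eqref{eq:MM}, the four functions $M(\pm t)$ and
$\tilde M(\pm t)$ then agree up to factors $e^{o(t)}$. In particular $l=-r$, and
the two supports have the same convex hull. Now $Z^\pm(\tau,s)\to\pm P(\tau)$,
and both signs occur at every level. Parts (a) and (b) of Lemma~\ref{lem:loc}
together give
\begin{equation}\label{eq:two}
 \W(\tau)=\{-|P(\tau)|,\,|P(\tau)|\}\qquad(\tau\in I).
\end{equation}

Let $x_0$ be a well point at level $\tau_0$ with
$\tilde A_{\tau_0}(x_0)=-|P(\tau_0)|$. It is a well point at every level
$\tau\ge\tau_0$, and we claim that it stays in the left well:
\begin{equation}\label{eq:left}
 \tilde A_\tau(x_0)=-|P(\tau)|\qquad(\tau\ge\tau_0).
\end{equation}
Otherwise $\tilde A_{\tau_1}(x_0)=p:=|P(\tau_1)|>0$ for some $\tau_1>\tau_0$.
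Choose $z<x_0$ with $\tilde A_{\tau_1}(z)=0$, and consider the continuous
function $g(\tau)=\tilde A_\tau(z)+|P(\tau)|$ on $[\tau_0,\tau_1]$. If
$g(\tau)>0$, then by \eqref{eq:two} there is a well point $x<z$ at level $\tau$
with
\[
 g(\tau)=\tilde A_\tau(z)-\tilde A_\tau(x)
 \ge\tilde A_{\tau_1}(z)-\tilde A_{\tau_1}(x)=p.
\]
The last equality holds because $x$ is also a well point at level $\tau_1$. So
$g$ omits the interval $(0,p)$. As $g(\tau_1)=p$, we get $g(\tau_0)\ge p$. But
$z<x_0$ gives $g(\tau_0)\le0$. This proves \eqref{eq:left}, and the same argument
applies to the right well.

Since $-|P|\le\pm P$, Lemma~\ref{lem:abel}(b) applies to the two laws, and also
after reflecting either or both. Well points lie in the interior of the convex
hull of the support. Hence there is $\xi_0\in(0,r)$ such that, for all four
choices of signs,
\begin{equation}\label{eq:tails}
 \Pr(\pm\tilde X>x)\ge\Pr(\pm X>x)\qquad(x>\xi_0).
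\end{equation}
Now $M(t)=t\int e^{tx}\Pr(X>x)\,dx$ for $t>0$. If
$\Pr(\tilde X>x)>\Pr(X>x)$ for some $x>\xi_0$, then
$\tilde M(t)-M(t)\ge e^{(\xi_0+\eta)t}$ for some $\eta>0$ and all large $t$.
In any case $\tilde M(-t)-M(-t)\ge-e^{\xi_0t}$. These bounds contradict
\eqref{eq:MM}, written as
\[
 \bigl(\tilde M(t)-M(t)\bigr)\tilde M(-t)+M(t)\bigl(\tilde M(-t)-M(-t)\bigr)=0,
\]
because $\tilde M(-t)=M(t)e^{o(t)}$. The other three choices of signs are treated
by reflection. So equality holds throughout \eqref{eq:tails}, and
Lemma~\ref{lem:sym} shows that the laws are congruent.

\medskip
\emph{Case 2: $\W(\tau)$ is a single point $\tilde P(\tau)$ for every
$\tau\in I$.} For Lebesgue points $x<z<x'$ we then have
$\tilde f(z)\ge\min(\tilde f(x),\tilde f(x'),\delta)$, since otherwise $x$ and
$x'$ would have different positions at some level. So $\min(\tilde f,\delta)$ has
a unimodal version, and $\tilde P$ is its position function. By
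Lemma~\ref{lem:loc}(b),
\begin{equation}\label{eq:one}
 \tilde P(\tau_j)-\tilde m(s)=\epsilon_j\bigl(P(\tau_j)-m(s)\bigr)+o(1),
\end{equation}
uniformly for $\tau_j$ in compact subsets of $I$.

We first show that $\tilde P=c\pm P$ for a constant $c$. If only one of $J_\pm$
is infinite, this is Lemma~\ref{lem:loc}(a). Otherwise fix $\tau\in I$, let
$j\to\infty$ through indices with $\epsilon_j\ne\epsilon_{j+1}$, and choose $s$
with $\tau_j(s)=\tau$. By Lemma~\ref{lem:quasi}, every fixed subinterval of $I$
contains a level when $s$ is large, so $\tau_{j+1}(s)\to\tau$. Applying
\eqref{eq:one} to $j$ and $j+1$ gives $m(s)\to P(\tau)$ and
$\tilde m(s)\to\tilde P(\tau)$ along this sequence. Lemma~\ref{lem:loc}(a) at any
other level $\tau'$ then gives
$|\tilde P(\tau')-\tilde P(\tau)|=|P(\tau')-P(\tau)|$. As $\tau$ and $\tau'$ are
arbitrary, the claim follows.

After a congruence, $\tilde P=P$. By Lemma~\ref{lem:abel}(a), the signed measure
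$\sigma=\mu-\tilde\mu$ is supported in a compact subinterval of $(l,r)$. If $J_-$
is finite, Lemma~\ref{lem:finite} finishes the proof. Suppose then that $J_-$ is
infinite and $\sigma\ne0$. Since $\mu$ has mass on both sides of $\supp\sigma$,
we have $\tilde M(\pm t)/M(\pm t)\to1$, and so $\tilde m-m\to0$. Also
\eqref{eq:MM} reads
\[
 \hat\sigma(t)M(-t)=-\hat\sigma(-t)\tilde M(t).
\]
By Lemma~\ref{lem:AH}, $m(s)$ tends to a constant $c_0$ outside a set of finite
logarithmic length. For $j\in J_-$, \eqref{eq:one} becomes
$P(\tau_j(s))=m(s)+o(1)$.

Take $\tau<\tau'$ in $I$. Because $s^2\tau_j(s)$ is nondecreasing, the interval
$\{s:\tau\le\tau_j(s)\le\tau'\}$ has logarithmic length at least
$\frac12\log(\tau'/\tau)$. It moves to infinity with $j$, so for large
$j\in J_-$ it is not contained in the exceptional set. Hence $P$ takes the value
$c_0$ on $[\tau,\tau']$, and by continuity $P\equiv c_0$. By
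Lemma~\ref{lem:abel}(a) the common ends of the two laws are symmetric about
$c_0$, and Lemma~\ref{lem:sym} finishes the proof.
\end{proof}

\begin{corollary}[Schr\"odinger operators on the line]\label{cor:schr}
Write $L_h(Q)=-h^2\partial_x^2+Q$.

\textup{(a)} Let $-Q$ be a positive multiple of a tame density or of a symmetric
light-tailed density, and let $\tilde Q\le0$ be integrable. If $L_h(Q)$ and
$L_h(\tilde Q)$ have the same negative eigenvalues for every $h>0$, then
$\tilde Q(x)=Q(c\pm x)$ almost everywhere, for some $c$ and one choice of sign.

\textup{(b)} For every $k$ there are $2^k$ nonpositive potentials in
$C_c^\infty(\R)$, no two related by a translation or reflection, whose operators
$L_h$ have the same eigenvalues, resonances and transmission coefficient for
every $h>0$.
\end{corollary}

\begin{proof}
Let $Q=-\lambda f$ with $f$ a density. The number $-h^2s^2$ is an eigenvalue
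exactly when $h^2=\lambda/u_j(s)$ for some $j$. For fixed $s$ these values of
$h^2$ sum to $\lambda/2s$. So the spectra determine $\lambda$ and the $u_j(s)$,
and (a) follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:signs}. For
(b) use Corollary~\ref{cor:many}. The eigenvalues and resonances correspond to
the zeros of $s\,a(s,h^{-2})$, and the transmission coefficient is $1/a$ at
imaginary $s$.
\end{proof}

\begin{remark}[Status of the results]
The results concern independent cells, and the cyclic uniqueness theorems use
the laws of $d_n^c$ for all $n$. They make no claim about a multinomial with a
fixed total, or about stability under small errors in these laws. Light tails
are used to continue $b$ to all real $s$. We do not know whether
Theorems~\ref{thm:count} and~\ref{thm:main} hold for heavier tails.
\end{remark}

\section{Conclusion}

For independent cells, closing the chain preserves the information in the first
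two moments but can lose information about the law. A bounded cell law is
identified, up to congruence, by the open chains of two and three cells, whereas
cycles of every length miss the reflection of a repeated block. Among
light-tailed laws the loss is confined to one sign for each eigenvalue. For
symmetric laws, unbounded counts and tame densities there is no loss at all:
the cyclic laws determine the cell law up to congruence, and with it the law of
every open chain.

Two questions remain besides that of heavier tails. One is to classify the
cyclically equivalent pairs. The other is whether every law whose support is an
interval is cyclically determined.

\appendix

\section{Uniform control of the eigenfunctions}

This appendix proves the three estimates used in Section~5. Here $v=\tau s^2$
and $s\to\infty$.

\begin{lemma}[Growth of solutions]\label{lem:growth}
Let $f$ be a bounded density. For every nonzero real solution of \eqref{eq:ode}
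and all $x<x'$,
\[
 \bigl|\log\|y\|_{x'}-\log\|y\|_x\bigr|\le s\bigl(A_\tau(x')-A_\tau(x)\bigr)+o(s),
\]
uniformly in $y,x,x'$ and in $\tau$ from a compact subset of $(0,\infty)$. In
particular
\begin{equation}\label{eq:jostbound}
 |\phi_s(x)|\le e^{s(A_\tau(x)-D(\tau))+o(s)},\qquad
 |\chi_s(x)|\le e^{-s(A_\tau(x)+D(\tau))+o(s)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $q=1-\tau f$. Let $\kappa>0$ be smooth and equal to $1$ outside a compact
set. The function $N=\kappa^2y^2+y'^2/s^2$ is comparable with $\|y\|_x^2$ and
satisfies $N'=2\kappa\kappa'y^2+2(\kappa^2+q)yy'$. Hence
\[
 \frac{|N'|}{2N}\le\frac{|\kappa'|}\kappa+s\sqrt{q_+}+s\,e_\kappa,\qquad
 e_\kappa:=\frac{|\kappa^2+q|}{2\kappa}-\sqrt{q_+}\ge0 .
\]
It suffices to make $\int_\R e_\kappa$ arbitrarily small. Where $\kappa=1$ we have
$e_\kappa\le\tau f$, which handles the complement of a long interval. On that
interval the choice $\kappa=\sqrt{|q|+\eta}$ gives $e_\kappa\le\sqrt\eta$, and
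this $\kappa$ is an almost everywhere limit of smooth functions with uniform
positive upper and lower bounds. For fixed $\kappa$ the integral
$\int e_\kappa$ is continuous in $\tau$, so finitely many choices cover a compact
set of levels. Letting $x\to-\infty$, or $x'\to\infty$, gives
\eqref{eq:jostbound}.
\end{proof}

\begin{lemma}[Estimates for a single well]\label{lem:tame}
Let $f$ be tame. Uniformly for $\tau_j$ in a compact subset of $I$,
\[
 1-\frac{u_j}{u_{j+1}}\ge e^{-o(s)},\qquad
 M(\pm2s)\,\gamma_j^\pm\le e^{2s(D(\tau_j)\pm P(\tau_j))+o(s)}.
\]
\end{lemma}

\begin{proof}
Let $\vartheta(v)$ be a continuous determination of the difference between the
arguments of $\phi_s'/s+i\phi_s$ and $\chi_s'/s+i\chi_s$ at $x^*$. The $u_j$ are
the points where $\vartheta\in\pi\Z$. Differentiating \eqref{eq:ode} in $v$
gives the Pr\"ufer formula
\[
 s\,\vartheta'(v)=\frac{\int_{-\infty}^{x^*}\phi_s^2\,d\mu}{\|\phi_s\|_{x^*}^2}
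 +\frac{\int_{x^*}^\infty\chi_s^2\,d\mu}{\|\chi_s\|_{x^*}^2}>0 .
\]
The function $\phi_s$ is positive and increasing up to $x_-(\tau)$. By
Lemma~\ref{lem:growth}, its norm changes by a factor $e^{o(s)}$ within the well.
The mirror statements hold for $\chi_s$. So $\vartheta'\le e^{o(s)}$, locally
uniformly in $\tau\in I$, and the first estimate follows.

For the second, let $k\le j$ and take $v=u_k$. On $(-\infty,x_-(\tau_j))$ we have
\[
 (\phi_s\phi_s')'=\phi_s'^2+s^2(1-\tau_kf)\phi_s^2
 \ge2s\sqrt{1-\tau_jf}\;\phi_s\phi_s' .
\]
Since $\phi_s\phi_s'\sim se^{2sx}$ at $-\infty$, its value at $x_-(\tau_j)$ is at
least $se^{2s(P(\tau_j)-D(\tau_j))}$. With \eqref{eq:psibound} and \eqref{eq:c}
this gives $\beta_k^-\le e^{2s(D(\tau_j)-P(\tau_j))}$. The mirror argument bounds
$\beta_k^+$. As $j\le\tau_js/2$, the upper bound of Lemma~\ref{lem:gap} completes
the proof.
\end{proof}

\begin{lemma}[Every well carries an eigenfunction]\label{lem:quasi}
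Let $f$ be a bounded density, let $x$ be a Lebesgue point with $\tau f(x)>1$, and
let $\eta>0$. There is $c>0$ such that, for all large $s$, some $j$ satisfies
\[
 |\tau_j-\tau|\le\eta,\qquad \max_{|x'-x|\le\eta}|\psi_j(x')|\ge cs^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\zeta\ne0$ be smooth with support in $[-1,1]$. For $0<\alpha\le\eta$ put
\[
 y(z)=\zeta\bigl((z-x)/\alpha\bigr)\exp\bigl(isz\sqrt{\tau f(x)-1}\bigr).
\]
In $L^2(\R)$ we have
$(s^2-\partial_z^2)y-\tau s^2fy=\tau s^2(f(x)-f)y+O_\alpha(s)$. Apply
$(s^2-\partial_z^2)^{-1}$, which has norm $s^{-2}$. Since $f$ is bounded,
\[
 \bigl\|y-\tfrac{\tau s}2K_sy\bigr\|_{L^2(\mu)}
 \le C\,\|(f(x)-f)y\|_{L^2(\R)}+O_\alpha(s^{-1}).
\]
At a Lebesgue point the first term on the right is $o(\sqrt\alpha)$, whereas
$\|y\|_{L^2(\mu)}\asymp\sqrt\alpha$; neither depends on $s$. The eigenvalues of
$\frac{\tau s}2K_s$ are $\tau/\tau_j$. So for a small fixed $\alpha$ and all large
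$s$, at least half of $\|y\|^2_{L^2(\mu)}$ is carried by the indices with
$|\tau_j-\tau|\le\eta$. By \eqref{eq:psibound} there are $O(s)$ such indices. One
of them has $|\int y\psi_j\,d\mu|\ge cs^{-1/2}\|y\|_{L^2(\mu)}$, and the
Cauchy--Schwarz inequality gives the claim.
\end{proof}

\end{document}
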